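\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lt}{\mathbf{L}}
\newcommand{\Ab}{\mathbf{Ab}}
\newcommand{\Gp}{\mathbf{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Phase-Controlled Delta Memory Is a Semidirect Product:\\ An Exact Classification of Its Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which finite automata a gated delta-rule layer can track at all lengths with bounded state and a positive margin. One layer of Kimi Delta Attention (KDA) recognizes exactly the $\mathcal L$-trivial regular languages. A single head with one delta step per token and $2^{|\Sigma|}-1$ real state variables suffices over the alphabet $\Sigma$, however many states the automaton has. For binary alphabets this is three variables, which is optimal. Semidirect Fourier Delta Attention (SFDA), with finitely many steps per token, recognizes exactly the semidirect product $\Lt*\Ab$: its phases amount to a modular counter placed in front of KDA. Arbitrary non-expansive layers recognize exactly $\Lt*\Gp$. Each class has an effective membership test. We also prove that KDA's channel-wise gate computes a language beyond any single Gated DeltaNet or complex diagonal layer, and that a second delta step enlarges the class of SFDA, although it never enlarges that of KDA. The classification extends to every depth when layers exchange discrete symbols.
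\end{abstract}

\section{Introduction}

Delta-rule layers compress a sequence into a state of fixed size. The SFDA layer of \citet{zhang} updates this state by
\begin{equation}
S\ \longmapsto\ (I-\beta kk^*)\Lambda S+\beta kv^*,
\qquad \Lambda=\diag(\alpha\odot e^{i\theta}),
\label{eq:step}
\end{equation}
and the case $\theta=0$ is KDA \citep{kimi}. Zhang realizes counters and registers with this update, and dihedral memory and stacks with richer controls. That paper leaves open the classification of the automata that such steps realize, in terms of the dimension $d$ and the number $C$ of steps per symbol.

The exact depth-by-depth results known for linear recurrences concern \emph{groups} \citep{shakerinava,rochau}. A group never erases anything, whereas the delta rule is designed to erase and overwrite. So we ask:
\begin{quote}
Which finite automata, reversible or not, fit in one delta-rule layer, and what do gates, phases and extra steps each contribute?
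\end{quote}

The answer is visible in the automaton that reads the input from right to left. KDA succeeds exactly when this automaton never returns to a state it has left. SFDA succeeds exactly when its motion inside each strongly connected component is determined by letter counts.

The hard part is the construction. A KDA step reads one scalar per value channel, so successive lookups are multiplied by commuting weights, and different orders of the same lookups can cancel. We prove an exchange lemma showing that a cheapest sequence of lookups that distinguishes two words never cancels.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We classify the tasks of one KDA layer, one SFDA layer with unrestricted $C$, and one non-expansive layer (Theorem~\ref{thm:main}). The upper bounds allow arbitrary writes, while the constructions use only the tied write of \eqref{eq:step}.
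\item We give an explicit family of KDA heads with $C=1$ that attains the whole KDA class in a dimension depending only on the alphabet (Theorem~\ref{thm:head}).
\item We prove dimension lower bounds, separate channel-wise from scalar gating, and separate $C=2$ from $C=1$ for SFDA (Section~\ref{sec:compact}).
\item We classify stacks with discrete interfaces at each depth (Theorem~\ref{thm:depth}).
\end{enumerate}

\section{Background}

\subsection{Tasks and the backward automaton}

A \emph{task} is a map $\phi:\Sigma^*\to Y$, where $\Sigma$ and $Y$ are finite and nonempty. Language recognition is the case $Y=\{0,1\}$. State tracking is the case where $\phi(w)$ is the state of a given automaton after $w$. A task is \emph{regular} if a finite automaton computes it.

For $f:\Sigma^*\to Y$ put $(w\cdot f)(x)=f(xw)$, so that $(uw)\cdot f=u\cdot(w\cdot f)$. The \emph{backward automaton} of $\phi$ has states $w\cdot\phi$ and edges $f\to a\cdot f$. It starts at $\phi$, reads from right to left, and outputs the value $f(\varepsilon)$ of its last state at the empty word. It is the minimal such automaton, and it is finite exactly when $\phi$ is regular. For state tracking with all states reachable, it is the left Cayley graph of the transition monoid.

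\emph{Component} means strongly connected component of the backward automaton. A word $u$ is \emph{internal at $f$} if $u\cdot f$ lies in the component of $f$, and is a \emph{loop at $f$} if $u\cdot f=f$. We use three tests.
\begin{description}[leftmargin=2.6em]
\item[(K)] Every component is a single state.
\item[(F)] If $u,u'$ are internal at $f$ and have the same letter counts, then $u\cdot f=u'\cdot f$.
\item[(N)] If $a$ is a letter and $f$, $f'$ and $a\cdot f=a\cdot f'$ lie in one component, then $f=f'$.
\end{description}

\subsection{Semidirect classes}

Let $\Lt$ be the class of tasks computed by a finite right-to-left automaton whose only cycles are self-loops. These are the tasks with $\mathcal L$-trivial syntactic monoid \citep{bf}. They are also the regular tasks satisfying (K), because the property passes to the minimal automaton. Indeed, if $w$ fixes a state there, iterate $w$ on a preimage until it stabilizes; every letter of $w$ then fixes the resulting preimage.

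For a morphism $h$ from $\Sigma^*$ to a finite group $G$, annotate each letter with the running product:
\[
\sigma_h(a_1\cdots a_n)=(g_0,a_1)\cdots(g_{n-1},a_n),\qquad g_t=h(a_1\cdots a_t).
\]
The class $\Lt*\Gp$ consists of the tasks $\psi\circ\sigma_h$ with $\psi\in\Lt$ over the alphabet $G\times\Sigma$. The class $\Lt*\Ab$ requires $G$ to be abelian. The names are those of the corresponding semidirect products of monoid varieties \citep{almeida}; we use only the definitions just given.

\subsection{Layers and margins}

A \emph{layer} consists of an initial state $S_0\in\C^{d\times d_v}$ and affine maps $T_a(S)=A_aS+B_a$ for $a\in\Sigma$. For a word $w$ write $T_w(S)=A_wS+B_w$ and $S(w)=T_w(S_0)$. Later letters act on the left, so $A_{uw}=A_wA_u$. States carry the Frobenius norm and transitions the spectral norm.

The layer is \emph{non-expansive} if every $\norm{A_a}\le1$. It has \emph{SFDA type} if every $A_a$ is a finite product of factors $(I-\beta kk^*)\Lambda$ as in \eqref{eq:step}, with $\norm k\le1$, $0\le\beta<2$ and $\alpha\in[0,1]^d$. It has \emph{KDA type} if moreover all $\theta=0$. The writes $B_a$ are arbitrary. A multi-head layer is a block-diagonal sum of heads, and such sums preserve each type. The real rotation-block form of SFDA has SFDA type after a fixed unitary change of basis.

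A \emph{tied head with budget $C$} is one in which each $T_a$ is a composition of at most $C$ maps \eqref{eq:step}. Standard KDA and SFDA are tied, with $C=1$ and $\beta\in[0,1]$.

\begin{definition}[Computation with a margin]\label{def:margin}
A layer \emph{computes} $\phi$ if $\{S(w):w\in\Sigma^*\}$ is bounded and there is $\gamma>0$ such that $\norm{S(w)-S(w')}\ge\gamma$ whenever $\phi(w)\ne\phi(w')$.
\end{definition}

This includes every exact realization with finitely many states. For bounded states, a margin is necessary and sufficient for a Lipschitz decoder to exist. The whole state can be exposed by repeating a head with one query per coordinate. A decoder that also sees the current symbol is covered by adding a one-dimensional head that stores it.

\section{Main Classification Theorem}

\begin{table}[h]
\centering
\caption{Three types of layer and their classes.}\label{tab:main}
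\begin{tabular}{lccl}
\toprule
Layer & Test & Class & One tied head suffices, with\\
\midrule
KDA type & (K) & $\Lt$ & $C=1$, $\beta\in(0,1)$, real $d\le 2^{|\Sigma|}-1$\\
SFDA type & (F) & $\Lt*\Ab$ & finite $C$, $\beta\in[0,1]$\\
Non-expansive & (N) & $\Lt*\Gp$ & finite $C$, $\beta\in[0,2]$, $\Lambda=I$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[One-layer classification]\label{thm:main}
For each row of Table~\ref{tab:main} and each task $\phi$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some layer of that type computes $\phi$;
\item $\phi$ is regular and passes the test;
\item $\phi$ belongs to the class;
\item a tied head of that type, with $d_v=1$ and the parameters in the last column, computes $\phi$.
\end{enumerate}
\end{theorem}

We prove (i)$\Rightarrow$(ii) in Section~\ref{sec:upper}, (ii)$\Rightarrow$(iii) in Section~\ref{sec:factor} and (iii)$\Rightarrow$(iv) in Section~\ref{sec:head}. The implication (iv)$\Rightarrow$(i) is immediate.

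\begin{remark}[Examples]
A finite group passes (K) only if it is trivial, and passes (F) exactly when it is abelian. Hence no dimension or step budget lets one SFDA layer track the dihedral group $D_3$ at all lengths. The write-once register $c^*a\Sigma^*$ over $\{a,b,c\}$ fails (N), since $a\cdot\phi\ne\phi$, $aa\cdot\phi=a\cdot\phi$ and $ba\cdot\phi=\phi$.

Bounded stacks, for which \citet{zhang} adds partial-permutation controls, need only phases and $C=1$. If $\Pi$ is the cyclic downward shift of $d$ rows, then push is $S\mapsto(I-e_1e_1^*)\Pi S+e_1v^*$ and pop is $S\mapsto(I-e_de_d^*)\Pi^{-1}S$. The Fourier basis makes $\Pi$ diagonal.
\end{remark}

\section{What a Layer Can Retain}\label{sec:upper}

The first lemma is a form of a decomposition used for quantum automata \citep{af,akv}.

\begin{lemma}[Persistent subspace]\label{lem:persist}
Consider a non-expansive layer and a submonoid $M\subseteq\Sigma^*$. Let $E$ be the orthogonal projection onto
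\[
V=\{\xi:\norm{A_w^*\xi}=\norm\xi\text{ for all }w\in M\}.
\]
For each $w\in M$, the matrix $A_w$ commutes with $E$ and is unitary on $V$. Some $w_0\in M$ satisfies $\norm{A_{w_0}(I-E)}<1$.
\end{lemma}

\begin{proof}
The vectors whose norm $A_w^*$ preserves form the subspace $V_w=\ker(I-A_wA_w^*)$, and $V=\bigcap_{w\in M}V_w$. Since $A_{w'}^*A_w^*=A_{w'w}^*$, each $A_w^*$ with $w\in M$ maps $V$ isometrically into $V$, and hence onto $V$. As $A_wA_w^*=I$ on $V$, so does $A_w$. Thus $A_w$ commutes with $E$.

Choose $w_0\in M$ with $\dim V_{w_0}$ minimal. For $w\in M$ we have $V_{ww_0}\subseteq V_{w_0}$, so equality holds, which gives $A_{w_0}^*V_{w_0}\subseteq V_w$. Hence $A_{w_0}^*$ embeds $V_{w_0}$ in $V\subseteq V_{w_0}$, and $V=V_{w_0}$. Therefore $A_{w_0}^*$ shortens every nonzero vector of $V^\perp$.
\end{proof}

In a layer of SFDA type, let $U_w$ be the product of all factors $\diag(e^{i\theta})$ applied while reading $w$. It depends only on the letter counts of $w$. In KDA type, $U_w=I$.

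\begin{lemma}[Lossless directions see only phases]\label{lem:phase}
In a layer of SFDA type, $\norm{A_w^*\xi}=\norm\xi$ implies $A_w^*\xi=U_w^*\xi$. If the heads are tied, it also implies $\xi^*B_w=0$.
\end{lemma}

\begin{proof}
Consider one factor. Since $0\le\beta\norm k^2<2$, the equality $\norm{\Lambda^*(I-\beta kk^*)\xi}=\norm\xi$ forces
\begin{equation}
\beta k^*\xi=0\quad\text{and}\quad\diag(\alpha)\xi=\xi.\label{eq:lossless}
\end{equation}
This gives both claims for one factor. A product of contractions preserves a norm only if each factor does so in turn, so induction completes the proof.
\end{proof}

\begin{proposition}[Necessity]\label{prop:upper}
In Theorem~\ref{thm:main}, (i) implies (ii).
\end{proposition}

\begin{proof}
If $\norm{S(x)-S(x')}<\gamma$, non-expansiveness gives $\phi(xs)=\phi(x's)$ for all $s$. A bounded set has no infinite $\gamma$-separated subset, so $\phi$ is regular. This is the argument of \citet{rabin}.

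Fix a state $f=s\cdot\phi$ and apply Lemma~\ref{lem:persist} to the monoid of loops at $f$. We have $\phi(xw_0^ns)=f(x)$. So if $f(x)\ne f(x')$ and $\Delta=S(x)-S(x')$, then
\[
\gamma\le\norm{A_sA_{w_0}^n\Delta}\le\norm{E\Delta}+o(1)\qquad(n\to\infty).
\]
The compact sets $K_y=\overline{\{ES(x):f(x)=y\}}$ are therefore pairwise disjoint. Let $K$ be their union.

Call $w$ \emph{rigid} if $A_w$ maps $V$ isometrically onto $V$. For a contraction this is equivalent to the same condition on $A_w^*$, and it implies $EA_w=A_wE$. Then $ET_w(S)=\rho_w(ES)$, where $\rho_w(Z)=A_wZ+EB_w$ is an isometry of $\{Z:EZ=Z\}$. An isometry of a compact set into itself is onto, so $\rho_w(K)=K$. Loops are rigid, and for a loop the same reasoning gives $\rho_w(K_y)=K_y$ for each $y$.

\emph{Test (N).} Suppose $f$, $f'$ and $a\cdot f=a\cdot f'$ share a component. Choose $u$ with $u\cdot f=f'$, and a word $r$ ending in $a$ with $r\cdot f=r\cdot f'=f$. Both $r$ and $ru$ are loops. Since $A_{ru}=A_uA_r$, the word $u$ is rigid, and $\rho_u=\rho_{ru}\rho_r^{-1}$ preserves every $K_y$. Thus $f(xu)=f(x)$ for all $x$, that is, $f'=f$.

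\emph{Tests (F) and (K).} Let the layer have SFDA type, and let $u,u'$ be internal at $f$ with $U_u=U_{u'}$. Choose $r$ so that $ru$ is a loop. Since $A_r^*A_u^*$ preserves norms on $V$, so does $A_u^*$, and Lemma~\ref{lem:phase} gives $EA_u=EU_u$. Likewise $EA_{u'}=EU_{u'}$. Hence $ET_{u'}=ET_u+\delta$ for a constant matrix $\delta$.

Also $EA_{ru'}=EA_{ru}$, so $ru'$ is rigid and $\rho_{ru'}=\rho_{ru}+\delta$. Therefore $K+\delta=K$, which forces $\delta=0$. So $ES(xu)=ES(xu')$ for all $x$, and $u\cdot f=u'\cdot f$. Equal letter counts give $U_u=U_{u'}$, which proves (F). In KDA type we may take $u'=\varepsilon$, which proves (K).
\end{proof}

\section{Semidirect Factorization}\label{sec:factor}

This section is automata theory of a classical kind \citep{stiffler,msw}, included to keep the proof self-contained. A morphism $h$ from $\Sigma^*$ to a finite group \emph{resolves} $\phi$ if, for all $f$ and all $u,u'$ internal at $f$, the equality $h(u)=h(u')$ implies $u\cdot f=u'\cdot f$.

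\begin{lemma}[Finite counters suffice]\label{lem:resolve}
A regular task passing (F) is resolved by a morphism to a finite abelian group. One passing (N) is resolved by a morphism to a finite group.
\end{lemma}

\begin{proof}
Let $\lambda(u)\in\Z^\Sigma$ be the vector of letter counts, and let $N_f$ be the subgroup generated by the counts of loops at $f$. Let $u,u'$ be internal at $f$. If $u\cdot f=u'\cdot f$, then $ru$ and $ru'$ are loops for some $r$, so $\lambda(u)-\lambda(u')\in N_f$. Thus
\begin{equation}
u\cdot f\ \longmapsto\ \lambda(u)+N_f\label{eq:coset}
\end{equation}
is well defined on the component of $f$.

Under (F) this map is injective. Indeed, if $\lambda(u)-\lambda(u')\in N_f$, there are loops $w,w'$ with $\lambda(uw)=\lambda(u'w')$, and (F) gives $u\cdot f=u'\cdot f$. Finitely many distinct elements of a finitely generated abelian group remain distinct modulo a suitable integer $m$. Choose one $m$ that works for all $f$, and take $h=\lambda\bmod m$.

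Under (N), each letter acts on each component as a partial injection. Extend these maps to permutations of the components, and let $h(a)$ be the resulting permutation of all states. Then $u\cdot f=h(u)(f)$ whenever $u$ is internal at $f$.
\end{proof}

\begin{lemma}[Factorization]\label{lem:factor}
If $h$ resolves the regular task $\phi$, then $\phi=\psi\circ\sigma_h$ for some $\psi\in\Lt$.
\end{lemma}

\begin{proof}
We build a right-to-left automaton over $G\times\Sigma$ with an initial state $\bot$ and states $(f,g)$. On the letter $(g',a)$ it moves from $\bot$ to $(a\cdot\phi,g')$. From $(f,g)$ it looks for a word $u$ internal at $f$ with $g'h(a)h(u)=g$. If there is one and $au\cdot f$ lies outside the component of $f$, it moves to $(au\cdot f,g')$. Otherwise it stays. This is well defined because $h$ resolves $\phi$. Every change of state leaves $\bot$ or leaves a component, so the only cycles are self-loops.

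On input $\sigma_h(a_1\cdots a_n)$, induction gives the following invariant. After positions $n,\dots,t+1$ have been read, where $t<n$, the state is $(f,g_s)$ for some $s\ge t$, with $f=a_{s+1}\cdots a_n\cdot\phi$ and with $a_{t+1}\cdots a_s$ internal at $f$. At $(f,g)$, output $(u\cdot f)(\varepsilon)$ for an internal $u$ with $h(u)=g$, and output anything if there is no such $u$. At $\bot$, output $\phi(\varepsilon)$. By the invariant at $t=0$, the result is $\phi(a_1\cdots a_n)$.
\end{proof}

These lemmas prove (ii)$\Rightarrow$(iii) in the last two rows. In the first row it holds by definition.

\begin{corollary}[Effective membership]
Each of the three classes is decidable in time polynomial in the size of the backward automaton.
\end{corollary}

\begin{proof}
Tests (K) and (N) are graph conditions. Test (F) is equivalent to injectivity of \eqref{eq:coset} for every $f$. For each $f'$ in the component of $f$, choose a shortest word $u_{f'}$ with $u_{f'}\cdot f=f'$. The vectors $\lambda(au_{f'})-\lambda(u_{a\cdot f'})$, over the edges inside the component, lie in $N_f$. They generate $N_f$, because their sum along a loop telescopes to its count. It remains to test membership in an integer lattice, which takes polynomial time.
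\end{proof}

\section{A Universal KDA Head}\label{sec:head}

Let $\phi\in\Lt$. The \emph{loop set} of a backward state $f$ is $\{a\in\Sigma:a\cdot f=f\}$. Let $\mathcal F$ be the family of all intersections of loop sets, including $\Sigma$.

\begin{theorem}[One step per token suffices]\label{thm:head}
The task $\phi$ is computed by one real tied KDA head with $C=1$, $d_v=1$, $S_0=0$, gates in $\{0,1\}$, a constant $\beta\in(0,1)$, and
\[
d=|\mathcal F\setminus\{\emptyset\}|\le2^{|\Sigma|}-1.
\]
One fixed coordinate of the state determines $\phi$ with a margin.
\end{theorem}

\subsection{The head and its scalar recurrence}

Index the coordinates by the nonempty members of $\mathcal F$. Put $\mathcal J=(\mathcal F\cup\{\emptyset\})\setminus\{\Sigma\}$, which is closed under pairwise intersection. Take parameters $\eta_J\in(0,1)$ for $J\in\mathcal J$, to be fixed later. Give the letters distinct numbers $c_a\in\{1,\dots,|\Sigma|\}$.

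The gate $D_a$ keeps coordinate $J$ if $a\in J$ and clears it otherwise. Define
\[
\tilde k_a=e_\Sigma+\sum_{J\in\mathcal J,\ a\in J}\sqrt{\eta_J}\,e_J,
\qquad
\nu_a=\norm{\tilde k_a}^2=1+\sum_{J\in\mathcal J,\ a\in J}\eta_J.
\]
On the letter $a$, apply \eqref{eq:step} with
\[
\Lambda=D_a,\qquad k=\tilde k_a/\sqrt{\nu_a},\qquad\beta=1-\eta_\emptyset,\qquad v=c_a\sqrt{\nu_a}/\beta.
\]

For a word $w=w_1\cdots w_n$, place a marker $\vdash\,\notin\Sigma$ at position $0$ and set $c_\vdash=0$. For $t\ge1$, let $\ell_J(t)$ be the last position before $t$ whose letter is outside $J$. In particular $\ell_\emptyset(t)=t-1$. Call $J\in\mathcal J$ \emph{legal at $a$} if $J=\emptyset$ or $a\in J$. Let $z_t$ be coordinate $\Sigma$ of the state $S_t$ after $t$ letters.

\begin{lemma}[Lookup recurrence]\label{lem:rec}
We have $z_0=0$ and, with $a=w_t$,
\begin{equation}
z_t=c_a+\sum_{J\text{ legal at }a}\omega_{a,J}\,z_{\ell_J(t)},
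\qquad
\omega_{a,\emptyset}=\eta_\emptyset,\quad
\omega_{a,J}=\frac{1-\eta_\emptyset}{\nu_a}\,\eta_J\ \ (J\ne\emptyset).
\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
Since $D_a\tilde k_a=\tilde k_a$, the update is $S_t=D_aS_{t-1}+\tilde k_a\Delta$, where
\[
\Delta=c_a-(\beta/\nu_a)\,\tilde k_a^\top S_{t-1}=z_t-z_{t-1}.
\]
We claim that, for nonempty $J\in\mathcal J$,
\begin{equation}
S_t[J]=\sqrt{\eta_J}\,\bigl(z_t-z_{\ell_J(t+1)}\bigr).\label{eq:channel}
\end{equation}
Both sides vanish if $t=0$ or $a\notin J$. If $a\in J$, then $\ell_J(t+1)=\ell_J(t)$ and both sides increase by $\sqrt{\eta_J}\,\Delta$ at step $t$. This proves \eqref{eq:channel}. Consequently
\[
\tilde k_a^\top S_{t-1}=\nu_az_{t-1}-\sum_{J\in\mathcal J,\ a\in J}\eta_Jz_{\ell_J(t)},
\]
and substituting this into $\Delta$ gives \eqref{eq:rec}.
\end{proof}

\subsection{Cheapest lookups do not cancel}

Fix two words $w,w'$, and use primes for quantities attached to $w'$. A pair of positions $(p,p')$ \emph{agrees} if $w_p=w'_{p'}$. For $J\in\mathcal J$ and $p,p'\ge1$, the \emph{$J$-jump} sends $(p,p')$ to $(\ell_J(p),\ell'_J(p'))$.

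A \emph{search} is a sequence of jumps starting from $(|w|,|w'|)$ in which the last pair disagrees and all earlier pairs agree. Its \emph{outcome} is the ordered pair of letters at the last pair. Its \emph{cost} is the vector $(n_{|\Sigma|-1},\dots,n_0)$, where $n_i$ counts its jumps with $|J|=i$. Costs are compared lexicographically. A \emph{probe} is a search in which each jump is legal at the letter it starts from.

Any search can be \emph{legalized} into a probe. Replace an illegal $J$-jump by an $\emptyset$-jump. If the new pair disagrees, stop there. If it agrees with a letter outside $J$, it is already the intended landing pair. Otherwise a $J$-jump is now legal and reaches that pair. So each illegal jump becomes at most two jumps, with sets $\emptyset$ and $J$.

\begin{lemma}[Exchange]\label{lem:exchange}
If two probes of length at most $n$ have different outcomes, then some probe of length at most $3n$ is strictly cheaper than one of them.
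\end{lemma}

\begin{proof}
Let the probes be $\pi$ and $\bar\pi$, with sets $J_1,J_2,\dots$ and $\bar J_1,\bar J_2,\dots$. Both are nonempty, since if the starting pair disagrees there is only one probe. Let $\pi$ visit $(p_0,p_0'),(p_1,p_1'),\dots$. Say that $(p,p')$ is \emph{inside jump $i$ of $\pi$} if
\[
p_i<p\le p_{i-1}\quad\text{and}\quad p_i'<p'\le p_{i-1}'.
\]
The $J_i$-jump sends any such pair to $(p_i,p_i')$. Use the same terminology for $\bar\pi$.

We run the two probes together. The starting pair is inside jump $1$ of both. From a pair inside jump $i$ of $\pi$ and jump $j$ of $\bar\pi$, make the $(J_i\cap\bar J_j)$-jump. Suppose the new pair agrees, with letter $c$. If $c\in J_i$, it is still inside jump $i$. If $c\notin J_i$, it equals $(p_i,p_i')$. It is then not the last pair of $\pi$, since it agrees, so it is inside jump $i+1$. The same holds for $\bar\pi$. As $c\notin J_i\cap\bar J_j$, at least one index advances.

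The process therefore reaches a disagreeing pair, say from inside jumps $i$ and $j$. If $J_i=\bar J_j$, both probes visit that pair and end there, contrary to their different outcomes. So by symmetry we may assume $J_i\cap\bar J_j\subsetneq J_i$.

Form a search from the first $i-1$ jumps of $\pi$, followed by the joint jumps made from inside jump $i$. Each of these joint jumps except the last lands on a letter of $J_i$. It therefore uses a proper subset of $J_i$ and advances $\bar\pi$. The last one uses a proper subset of $J_i$ by assumption. There are thus at most $n$ of them, and legalization turns them into at most $2n$ jumps, all with proper subsets of $J_i$.

The resulting probe has length at most $3n$. Compared with $\pi$, it has no more jumps of any size above $|J_i|$ and fewer of size $|J_i|$. So it is cheaper than $\pi$.
\end{proof}

Let $z_w(\eta)$ denote the final value $z_{|w|}$, as a function of the parameters.

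\begin{lemma}[Separation in bounded degree]\label{lem:degree}
There is $N$, depending only on $\phi$, such that whenever $\phi(w)\ne\phi(w')$, the Taylor series of $z_w$ and $z_{w'}$ at $\eta=0$ differ in degree at most $N$.
\end{lemma}

\begin{proof}
\emph{A short probe exists.} Let the backward automaton have $m$ states. If the starting pair disagrees, use the empty probe. Otherwise, run the automaton on both words. After reading the last letters, the two runs are in a common state $f$.

The loop set $J$ of $f$ is not $\Sigma$, since the two outputs differ. Make the $J$-jump; the skipped letters fix $f$. The landing pair is not $(0,0)$, again since the outputs differ. If it agrees, its letter moves both runs to a common new state, and we repeat. By (K) no state recurs, so this gives a search of length at most $m$. Legalization gives a probe of length at most $2m$.

\emph{A locally cheapest probe has bounded length.} As long as there is a cheaper probe at most three times as long as the current one, switch to it. The costs form a strictly decreasing sequence whose term number $i\ge0$ has coordinate sum at most $2m\cdot3^i$. All finite sequences with these two properties form a finitely branching tree. It has no infinite branch, because the lexicographic order is a well-order. By K\"onig's lemma the tree is finite.

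So the process stops at a probe $\pi_*$ of length $n\le N$, where $N$ depends only on $m$ and $|\Sigma|$. No probe of length at most $3n$ is cheaper than $\pi_*$.

\emph{Its monomial survives.} Expand $z_w-z_{w'}$ by \eqref{eq:rec} for as long as the current pair agrees. At an agreeing pair the constants cancel and the weights coincide, and the pair $(0,0)$ contributes zero. We obtain the finite sum
\[
z_w-z_{w'}=\sum_{\text{probes }\pi}\omega(\pi)\bigl(z_{p(\pi)}-z'_{p'(\pi)}\bigr).
\]
Here $(p(\pi),p'(\pi))$ is the last pair of $\pi$, and $\omega(\pi)$ is the product of its weights. Let $\eta^\pi$ be the product of the $\eta_J$ over the jumps of $\pi$. If $\pi$ has outcome $(a,b)$, its summand is $\eta^\pi$ times a power series with constant term $c_a-c_b\ne0$.

Only probes with $\eta^\pi$ dividing $\eta^{\pi_*}$ contribute to the coefficient of $\eta^{\pi_*}$. A proper divisor would give a shorter and cheaper probe, so these probes all have $\eta^\pi=\eta^{\pi_*}$. They then have the length and cost of $\pi_*$, and by Lemma~\ref{lem:exchange} they share its outcome $(a,b)$. The coefficient is a positive integer multiple of $c_a-c_b$.
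\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:head}]
Use \eqref{eq:rec} to define $z_w$ for complex $\eta$. It is holomorphic for $\norm\eta_1<1$. Its Taylor coefficients are integers, as are those of $1/\nu_a$. For $\norm\eta_1\le1/4$ we have $\sum_J|\omega_{a,J}|\le5/12$, so induction gives $|z_w(\eta)|\le2|\Sigma|$ for every $w$. Cauchy's estimates then bound each coefficient independently of $w$. Hence the Taylor polynomials $Q_w$ of degree $N$ range over a \emph{finite} set.

Choose $\zeta$ with positive entries and $\norm\zeta_1=1/4$ such that distinct polynomials in this set remain distinct after substituting $\eta=\tau\zeta$. This only requires avoiding the zeros of finitely many nonzero homogeneous polynomials. By finiteness and Lemma~\ref{lem:degree}, there is $\kappa>0$ such that, for all small $\tau>0$,
\[
|Q_w(\tau\zeta)-Q_{w'}(\tau\zeta)|\ge\kappa\tau^N\qquad\text{whenever }\phi(w)\ne\phi(w').
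\]
Cauchy's estimates on the disc $|\tau|\le1$ also give, for every $w$,
\[
|z_w(\tau\zeta)-Q_w(\tau\zeta)|\le2|\Sigma|\,\tau^{N+1}/(1-\tau).
\]
For a sufficiently small fixed $\tau$, the coordinate $z$ therefore has margin at least $\kappa\tau^N/2$. By \eqref{eq:channel} the whole state is bounded.
\end{proof}

\subsection{Adding the group counter}

\begin{proof}[Proof of (iii)$\Rightarrow$(iv) in Theorem~\ref{thm:main}]
The first row is Theorem~\ref{thm:head}. Otherwise write $\phi=\psi\circ\sigma_h$. Take the head for $\psi$ from that theorem, with dimension $d$ and maps $T_{(g,a)}$.

Use one slot of dimension $d+1$ for each $g\in G$. A slot holds a state of that head, initially $0$, and a flag, initially $1$ in the identity slot and $0$ elsewhere. On the letter $a$, move the contents of each slot $g$ to slot $gh(a)$, and then apply $T_{(g,a)}$ there, leaving the flag unchanged.

Every slot holds a reachable state of the original head, so the state is bounded. After $w$, the flag is in slot $h(w)$, and that slot holds the state reached on $\sigma_h(w)$. If $\phi(w)\ne\phi(w')$, then either the flags differ or this slot supplies the margin.

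Clearing a coordinate is a tied step with $\Lambda=I$, $\beta=1$, $v=0$ and the coordinate vector as key. So each letter is a permutation followed by at most $|G|d$ tied steps with $\Lambda=I$ and $\beta\le1$. If $G$ is abelian, the unitary Fourier transform of $G$ diagonalizes all these permutations. It carries tied steps with $\Lambda=I$ to steps of the same form, so the permutation becomes the phase of the first step. For general $G$, factor each permutation into transpositions. A transposition is a tied step with $\beta=2$, $k=(e_i-e_j)/\sqrt2$ and $v=0$.
\end{proof}

\section{Compact Expressivity: Dimension, Gates, and Step Budget}\label{sec:compact}

Say that $T(S)=AS+B$ \emph{relaxes} the subspace $W$ if $A$ is the identity on $W^\perp$, $A$ maps $W$ into itself with norm below $1$, and the columns of $B$ lie in $W$. Then $T(S)-S$ has columns in $W$, and $A^n$ tends to the orthogonal projection onto $W^\perp$. A composition of relaxing maps relaxes the sum of their subspaces, because a vector whose norm it preserves is fixed by each linear part in turn.

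In a bounded layer of KDA type, each $T_a$ relaxes some subspace $W_a$. Its linear part is a composition of relaxing maps, and a component of $B_a$ in $W_a^\perp$ would accumulate along $a^n$.

\begin{proposition}[Dimension is controlled by loop sets]\label{prop:dim}
Let $\phi\in\Lt$, and let $H$ be the largest number of strict inclusions in a chain of $\mathcal F$. Every layer of KDA type computing $\phi$ has total key dimension at least $H$. In particular, the dimension in Theorem~\ref{thm:head} is optimal when $\mathcal F$ is a chain containing $\emptyset$.
\end{proposition}

\begin{proof}
Put $W_J=\sum_{a\in J}W_a$. Let $J$ be the loop set of $f=s\cdot\phi$, and suppose $W_a\subseteq W_J$. Let $w$ contain exactly the letters of $J$. Then $S(xaw^ns)-S(xw^ns)\to0$, so $f(xa)=f(x)$ for every $x$. Thus $a\in J$.

The implication $W_a\subseteq W_J\Rightarrow a\in J$ passes to intersections of loop sets. So $J\mapsto W_J$ is strictly increasing on $\mathcal F$.
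\end{proof}

Over $\{a,b\}$, consider the language
\[
L_0=\{a,b\}^*\,aa\,b^+a^*,
\]
which asks whether the last run of $b$'s is preceded by $aa$. A \emph{Gated DeltaNet head} \citep{gdn} is a tied head with $C=1$ and $\Lambda=\alpha I$, where $\alpha\in[0,1]$. We allow it the extended range $\beta\in[0,2]$.

\begin{theorem}[Channel-wise gating is strictly stronger]\label{thm:gate}
A standard KDA head with $d=3$ and $d_v=1$ computes $L_0$. No layer computes $L_0$ if each of its heads is a Gated DeltaNet head, a non-expansive complex diagonal head, or a head of KDA type with $d\le2$. This holds for any number of heads and any value width.
\end{theorem}

\begin{proof}
The language is in $\Lt$, with loop sets $\emptyset,\{a\},\{b\},\{a,b\}$. Theorem~\ref{thm:head} gives the first claim.

For the second, suppose such a layer computes $L_0$. Choose positive even integers $m_n$ with $\mu^{m_n}\to1$ for each unimodular entry $\mu$ of $A_a$ in a diagonal head. For $n\ge1$ put
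\[
x_n=(abb)^na,\qquad w_n=x_na^{m_n}b^{2n}a^n\in L_0,\qquad w_n'=x_nb^{2n}a^n\notin L_0.
\]
We show that $S(w_n)-S(w_n')\to0$ in every head, contradicting the margin.

Consider a diagonal coordinate on which $A_a$ has entry $\mu$. If $|\mu|<1$, the suffix $a^n$ erases the difference. If $|\mu|=1$, boundedness makes $T_a$ the identity or a rotation about a point. Then $T_a^{m_n}$ tends to the identity uniformly on bounded sets.

In a Gated DeltaNet head, each letter acts as an affine reflection or relaxes a subspace that is zero, a line, or the whole space. If $T_a$ is a reflection, then $T_a^{m_n}$ is the identity and the two states coincide.

In every remaining head, $T_a$ and $T_{bb}$ relax subspaces $W$ and $W'$. These are nested or intersect trivially, by the description just given or because $d\le2$. The matrices $\Delta_n=S(x_na^{m_n})-S(x_n)$ are bounded and have columns in $W$. The final difference is $A_a^nA_{bb}^n\Delta_n$.

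If $W,W'$ are nested, $A_a^nA_{bb}^n$ tends to the projection onto $(W+W')^\perp$, which kills $\Delta_n$. Suppose instead that $W\cap W'=0$. Since $T_{abb}$ is relaxing, $S((abb)^n)$ converges to a fixed point $Z$ of $T_{bb}T_a$. Then
\[
T_aZ-Z=-(T_{bb}T_aZ-T_aZ)
\]
has columns in $W\cap W'$, so $T_aZ=Z$. Both $S(x_n)$ and $S(x_na^{m_n})$ therefore tend to $Z$, and $\Delta_n\to0$.
\end{proof}

Now add a quotation mark $\#$ to the alphabet. The \emph{live part} of a word is its subsequence of letters $a,b$ that are preceded by an even number of $\#$'s. Let $L_1$ be the set of words whose live part is in $L_0$. The task asks for the gate to act only outside quotations. But gates commute with phases, so a phase counter cannot switch a gate off.

\begin{theorem}[A second step strengthens SFDA]\label{thm:budget}
A tied SFDA head with $C=2$ and $d=7$ computes $L_1$. No layer of SFDA type whose heads are tied with $C=1$ computes $L_1$, whatever their number and dimensions.
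\end{theorem}

\begin{proof}
For the construction, use $\R^3\oplus\R^3\oplus\R$ with initial state $(0,0,1)$. The letter $\#$ swaps the first two blocks and negates the last coordinate; this is diagonal in a suitable orthonormal basis. The letters $a,b$ apply the head for $L_0$ to the first block, using one step to clear a coordinate and one to write. The last coordinate tells which block has read the live part.

For the lower bound, suppose a layer with $C=1$ computes $L_1$. We extract from it an ungated layer computing $L_0$. Apply Lemma~\ref{lem:persist} to $M=(\#\{a,b\}^*\#)^*$. The projection $E$ is block diagonal with respect to the heads, since every $I-A_wA_w^*$ is. By Lemma~\ref{lem:phase}, for $w\in M$ the matrix $U_w$ commutes with $E$ and $ET_w(S)=U_wES$.

The closure $\mathcal U$ of $\{U_w:w\in M\}$ is a closed submonoid of a compact group, and hence a group. For $c\in\{a,b\}$ it contains $U_{\#\#}$ and $U_{\#c\#}$, and so it contains $U_c$. For $\xi\in V$, applying \eqref{eq:lossless} along $\#c\#$ shows that the decay of $c$ fixes $U_\#^*\xi$, and hence fixes $\xi$. Thus $\Lambda_c=U_c$ and $\Lambda_c^*=U_c^*$ on $V$, and $\Lambda_c$ commutes with $E$.

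For $x\in\{a,b\}^*$, let $K(x)$ be the closure of the set of states reached by words with live part $x$ and an even number of $\#$'s. Words of $M$ map $K(x)$ into itself, and $T_cK(x)\subseteq K(xc)$. Since $T_{w_0}$ strictly contracts the $V^\perp$ component, $(I-E)T_{w_0}^n(S)$ tends to a matrix $R$ independent of $S$. For $U\in\mathcal U$, the map
\[
F_U(S)=UES+R
\]
sends $K(x)$ into itself. Indeed, $F_U(S)$ is a limit of states $T_{ww_0^n}(S)$ with $w\in M$, $U_w$ near $U$, $n$ large, and $U_{w_0}^n$ near $I$.

Let $Z=EZ$. In one head, with parameters $\beta,k,v$ for the letter $c$, direct substitution gives
\[
F_IT_cF_{U_c^{-1}}(Z+R)=Z+\beta(Ek)\bigl((v^*-k^*\Lambda_cR)-(Ek)^*Z\bigr)+R.
\]
As a map of $Z$, this is an ungated delta step with key $Ek$. Run these steps from $ES_0$, and let $\tilde S(x)$ be the resulting state. Since $ES_0+R=F_I(S_0)\in K(\varepsilon)$, induction gives $\tilde S(x)+R\in K(x)$. The new layer is therefore bounded and computes $L_0$ with margin $\gamma$. This contradicts Theorem~\ref{thm:gate}.
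\end{proof}

\section{Depth}

For a finite automaton $P$ over $\Sigma$, let $\Gamma$ be its set of edges, and let $\hat w\in\Gamma^*$ be its run on $w$. A layer reading $\hat w$ models any finite-state preprocessing of the tokens, including a short convolution. Such a layer needs a margin only on actual runs.

\begin{proposition}[Finite-state preprocessing]\label{prop:front}
Suppose a layer over $\Gamma$ of one of the three types is bounded on runs, and $\norm{S(\hat w)-S(\hat w')}\ge\gamma>0$ whenever $\phi(w)\ne\phi(w')$. Then $\phi(w)=\psi(\hat w)$ for a task $\psi$ on all of $\Gamma^*$ in the corresponding class.
\end{proposition}

\begin{proof}
Discard unreachable states of $P$ and identify words with their runs. Replace backward states by pairs $(p,f)$. Here $p$ is a state of $P$, and $f$ is a function $x\mapsto\phi(xs)$ on runs ending at $p$, for some path $s$ starting at $p$. An edge $e$ from $p'$ to $p$ sends $(p,f)$ to $(p',e\cdot f)$. The packing argument, applied to the runs ending at each $p$, shows that there are finitely many pairs.

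Loops at $(p,f)$ are closed paths at $p$. They form a submonoid of $\Gamma^*$, so Lemma~\ref{lem:persist} applies. In Proposition~\ref{prop:upper} and Lemma~\ref{lem:resolve}, compare internal paths $u,u'$ only when they start at the same state of $P$. Every concatenation used in those proofs is then a path. In the proof of (N), the two pairs lie over the same $p$, since the same edge acts on both.

Those proofs therefore give a morphism $h$ on $\Gamma^*$ to a trivial, finite abelian or finite group, according to the type. Internal paths with the same starting state and the same $h$-value act equally.

The reader of Lemma~\ref{lem:factor} can supply that starting state. It is the endpoint of the next edge read or, at the end of the input, the initial state of $P$. The first edge read specifies the initial pair $(p,\phi)$. On inconsistent input the reader stays where it is. This gives $\psi$.
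\end{proof}

In a \emph{symbolic stack}, layer $i$ reads at time $t$ the token $a_t$ together with the values of $\phi_1,\dots,\phi_{i-1}$ on $a_1\cdots a_t$. It computes a finite-valued task $\phi_i$, with bounded state and a margin on the inputs that occur. In a \emph{cascade} of automata, each automaton reads the edges traversed by the cascade of its predecessors.

\begin{theorem}[Classification at each depth]\label{thm:depth}
Fix a row of Table~\ref{tab:main}. A symbolic stack of $\ell$ layers of that type computes $\phi$ if and only if $\phi$ is a function of the state of a cascade of $\ell$ automata whose state-tracking tasks lie in that class.
\end{theorem}

\begin{proof}
Given a stack, suppose inductively that $\phi_1,\dots,\phi_{i-1}$ are functions of the state of a cascade $P$ of length $i-1$. The input of layer $i$ is a function of the current edge of $P$, so Proposition~\ref{prop:front} gives $\phi_i(w)=\psi(\hat w)$ with $\psi$ in the class. A layer computing $\psi$ also tracks its minimal left-to-right automaton, by the first sentence of the proof of Proposition~\ref{prop:upper}. By Theorem~\ref{thm:main}, that tracking task is in the class. Append this automaton to $P$.

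Conversely, let $\psi$ be the tracking task of the $i$th automaton in a cascade. Define $\psi^-(xa)=\psi(x)$ and $\psi^-(\varepsilon)=\psi(\varepsilon)$. The backward automaton of $\psi^-$ is that of $\psi$ with at most one new state, which has no incoming edge. So $\psi^-$ passes the same test. Let layer $i$ have heads for $\psi$, for $\psi^-$ and for its current input symbol. Its output then determines the current edge and state of the first $i$ automata.
\end{proof}

\section{Related Work}

\paragraph{Groups in linear recurrences.}
\citet{grazzi} show that negative eigenvalues enable group tracking, and DeltaProduct \citep{deltaproduct} uses several delta steps per token. \citet{shakerinava} characterize the groups tracked by complex diagonal stacks at finite precision. \citet{rochau} characterizes the groups tracked with a margin by continuous stacks with prescribed triangular block sizes. Theorem~\ref{thm:main} treats all finite automata, and the whole KDA class contains no nontrivial group.

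\citet{ckda} ask what the channel-wise gate adds to a scalar gate, and obtain rotations by allowing signed gates and $\beta=2$. Theorem~\ref{thm:gate} gives a separation within KDA's original parameter ranges.

\paragraph{Language classes of sequence models.}
Nonnegative diagonal models recognize exactly the star-free languages at finite precision and unrestricted depth \citep{sarrof}. \citet{petty} show that Gated DeltaNet recognizes all of them, using one layer per flip-flop. Our results identify what a single gated delta layer contributes. \citet{li} prove that fixed-precision softmax Transformers with strict masking and no positional encoding recognize exactly the $\mathcal R$-trivial languages. The languages of one KDA layer are precisely their reversals.

\paragraph{Quantum automata and semigroups.}
Section~\ref{sec:upper} adapts methods from quantum automata \citep{af,akv}; see also \citet{gkk} for the related variety $\mathbf{ER}$. The equivalence of (N) with $\Lt*\Gp$ mirrors Stiffler's theorem $\mathbf{ER}=\mathbf R*\Gp$ \citep{stiffler}. Lemma~\ref{lem:resolve} is an elementary case of extending partial permutations to a group in a given variety \citep{msw}. Our jumps resemble turtle programs \citep{stv}, and the lexicographic cost is suggested by the ordinal description of free profinite $\mathcal R$-trivial monoids \citep{aw}.

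\section{Limitations and Open Problems}

\paragraph{Fixed budgets for SFDA.}
The KDA class is determined for every $C\ge1$. For SFDA we determine the union over $C$ and prove that $C=1$ is strictly smaller. We do not characterize the $C=1$ class, and we do not know whether $C=2$ already gives all of $\Lt*\Ab$.

\paragraph{Dimension and margin.}
Our bounds on the KDA dimension coincide in the worst case over binary alphabets, but can be exponentially far apart in general. The margin in Theorem~\ref{thm:head} is independent of the input length, but the proof allows it to be extremely small as a function of the automaton.

\paragraph{Arithmetic and learning.}
We use exact arithmetic and gates that attain $0$ and $1$. Rounding errors accumulate at most linearly in a non-expansive layer, so $O(\log T)$ bits suffice for a fixed task up to length $T$. Models that exploit rounding can compute other languages \citep{petty}. We make no claim that training finds our constructions.

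\paragraph{Continuous interfaces.}
Theorem~\ref{thm:depth} assumes that layers pass discrete symbols with a margin. Whether continuous interfaces enlarge the class at a fixed depth remains open.

\begin{thebibliography}{99}\small

\bibitem[Almeida(1995)]{almeida}
J.~Almeida. \emph{Finite Semigroups and Universal Algebra}. World Scientific, 1995.

\bibitem[Almeida and Weil(1997)]{aw}
J.~Almeida and P.~Weil. Free profinite $\mathcal R$-trivial monoids. \emph{Int. J. Algebra Comput.}, 7, 1997.

\bibitem[Ambainis and Freivalds(1998)]{af}
A.~Ambainis and R.~Freivalds. 1-way quantum finite automata: strengths, weaknesses and generalizations. \emph{FOCS}, 1998.

\bibitem[Ambainis et~al.(2001)]{akv}
A.~Ambainis, A.~\c{K}ikusts, and M.~Valdats. On the class of languages recognizable by 1-way quantum finite automata. \emph{STACS}, 2001.

\bibitem[Brzozowski and Fich(1980)]{bf}
J.~Brzozowski and F.~Fich. Languages of $\mathcal R$-trivial monoids. \emph{J. Comput. Syst. Sci.}, 20, 1980.

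\bibitem[Golovkins et~al.(2011)]{gkk}
M.~Golovkins, M.~Kravtsev, and V.~Kravcevs. Quantum finite automata and probabilistic reversible automata: R-trivial idempotent languages. arXiv:1106.2530, 2011.

\bibitem[Grazzi et~al.(2025)]{grazzi}
R.~Grazzi, J.~Siems, et~al. Unlocking state-tracking in linear RNNs through negative eigenvalues. \emph{ICLR}, 2025.

\bibitem[Kimi Team(2025)]{kimi}
Kimi Team. Kimi Linear: An expressive, efficient attention architecture. Technical report, 2025.

\bibitem[Li and Cotterell(2025)]{li}
J.~Li and R.~Cotterell. Characterizing the expressivity of fixed-precision transformer language models. \emph{NeurIPS}, 2025.

\bibitem[Margolis et~al.(2001)]{msw}
S.~Margolis, M.~Sapir, and P.~Weil. Closed subgroups in pro-$\mathbf V$ topologies and the extension problem for inverse automata. \emph{Int. J. Algebra Comput.}, 11, 2001.

\bibitem[Petty et~al.(2026)]{petty}
J.~Petty, W.~Merrill, and A.~Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.

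\bibitem[Rabin(1963)]{rabin}
M.~Rabin. Probabilistic automata. \emph{Information and Control}, 6, 1963.

\bibitem[Rochau(2027)]{rochau}
D.~Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2027.

\bibitem[Sarrof et~al.(2024)]{sarrof}
Y.~Sarrof, Y.~Veitsman, and M.~Hahn. The expressive capacity of state space models: A formal language perspective. \emph{NeurIPS}, 2024.

\bibitem[Schwentick et~al.(2001)]{stv}
T.~Schwentick, D.~Th\'erien, and H.~Vollmer. Partially-ordered two-way automata: A new characterization of DA. \emph{DLT}, 2001.

\bibitem[Shakerinava et~al.(2026)]{shakerinava}
M.~Shakerinava, B.~Khavari, S.~Ravanbakhsh, and S.~Chandar. The expressive limits of diagonal SSMs for state-tracking. \emph{ICLR}, 2026. arXiv:2603.01959.

\bibitem[Siems et~al.(2025)]{deltaproduct}
J.~Siems, T.~Carstensen, et~al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. arXiv:2502.10297, 2025.

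\bibitem[Siems et~al.(2026)]{ckda}
J.~Siems, R.~Grazzi, K.~P\"oppel, et~al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.

\bibitem[Stiffler(1973)]{stiffler}
P.~Stiffler. Extension of the fundamental theorem of finite semigroups. \emph{Advances in Mathematics}, 11, 1973.

\bibitem[Yang et~al.(2025)]{gdn}
S.~Yang, J.~Kautz, and A.~Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. \emph{ICLR}, 2025.

\bibitem[Zhang(2026)]{zhang}
T.~Zhang. Semidirect Fourier Delta Attention: Phase-controlled delta memory with constructive chunk-WY kernels. arXiv:2607.11897, 2026.

\end{thebibliography}
\end{document}
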